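# Hidden Convexity and Local Optimality for Quadratic Problems with a Polynomial Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an arbitrary quadratic plus a fixed superquadratic polynomial regularizer of degree at most $d$. We call the regularizer hidden convex if the quadratics that make this sum nonnegative form a semidefinite representable set, with no limit on the size of the representation. We prove that, up to a linear change of variables and an added quadratic, every such regularizer is a polynomial in one squared Euclidean norm and at most $m(d)$ other variables. The bound $m(d)$ does not depend on the dimension. Consequently, for fixed $d$, hidden convexity alone guarantees polynomially many strict local minimizers and a polynomial-time test of local optimality. In the other direction, consider a family of regularizers of fixed degree that satisfies bit-size and growth conditions and allows exponentially many strict local minimizers. We prove that it cannot be globally solved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

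**MSC:** 90C26, 90C22, 90C60.

## 1. Introduction

In convex optimization, local and global optimality coincide. Without convexity even the local problem is hard: recognizing a local minimizer takes polynomial time for cubic polynomials [1], but is NP-hard for quartics [17]. Between these extremes lie hidden convex problems, which are nonconvex but have exact convex reformulations [22].

The best known example is the trust-region subproblem (TRS), which minimizes a quadratic over a Euclidean ball. Martínez [14] showed that it has at most one local non-global minimizer, and Wang and Xia [21] characterized that point exactly. Similar results hold for the $p$-regularized subproblem [12]. Song, Xia and Liu [20] coupled (TRS) to a convex program through the single quantity $\|x\|^2$. Their problem is still hidden convex, yet it can have any finite number of local non-global minimizers. They asked whether local optimality can be checked in polynomial time for hidden convex optimization. They also argued that many local minimizers do not, by themselves, make global optimization difficult.

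All these analyses start from a known structure, namely one Euclidean norm. We start instead from hidden convexity itself. Consider
$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx+\rho(x), \tag{RS}
$$
where $H=H^T$ and $c$ are arbitrary. Throughout, a *regularizer* $\rho$ is a real polynomial with $\rho(x)/\|x\|^2\to+\infty$ as $\|x\|\to\infty$. We call it *hidden convex* if
$$
\mathcal K(\rho)=\{q:\ \deg q\le2,\ \rho+q\ge0\text{ on }\mathbb R^n\}
$$
is an affine image of a spectrahedron. One semidefinite formulation then gives the optimal value of (RS) for all $(H,c)$.

For example, let $\rho=f(\|x\|^2)$, where $f$ is a nonlinear convex polynomial, increasing on $[0,\infty)$. By the global optimality conditions in [20], $q\in\mathcal K(\rho)$ if and only if, for some $\mu$ and $\tau$, we have $q+\mu\|x\|^2\ge\tau$ on $\mathbb R^n$ and $f(t)-\mu t\ge-\tau$ on $[0,\infty)$. Both conditions are semidefinite representable. This leads to two questions.

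**Question 1.1.** What can a hidden convex regularizer look like, and does hidden convexity alone make local optimality easy to check?

**Question 1.2.** If a regularizer allows very many local minimizers, must (RS) be hard?

Our main result, Theorem 2, says that coupling through one Euclidean norm is unavoidable. In suitable linear coordinates, every hidden convex regularizer of degree at most $d$ has the form
$$
F(\|x\|^2,y)+\text{a quadratic},\qquad \dim y\le m(d).
$$
For fixed $d$, local optimality can therefore be checked in polynomial time, without knowing the convex reformulation (Theorem 5). This answers the question of [20] positively for (RS) in every fixed degree, with hidden convexity understood as above.

For Question 1.2, we relate the worst-case number of strict local minimizers to the number of quadratics needed to express $\rho$ (Theorem 3). For fixed degree, and under bit-size and growth conditions, *exponentially many local minimizers do make global optimization hard*, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 4). There is no conflict with [20], whose examples with arbitrarily many local minimizers are not polynomials of bounded degree.

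The closest earlier results concern a prescribed relaxation or a prescribed regularizer. Blekherman, Smith and Velasco [4] classified the varieties on which nonnegative quadratic forms are sums of squares. Zhu and Cartis [23] proved sum-of-squares exactness for a quadratic plus $\sigma\|x\|^4$, and showed that separable quartic regularization can destroy exactness. Their paper [6] treats higher-order models with sufficiently strong Euclidean regularization. To exclude all semidefinite formulations we use Scheiderer's method [19]; see also [8, 9]. Our algebraic step is in the spirit of the rank and regularity theory of polynomials [10, 13, 16].

Section 2 shows when a polynomial is a function of few quadratics. Section 3 builds quartic local models of (RS). Section 4 proves the structure theorem. Sections 5 and 6 treat local minimizers of general and of hidden convex regularizers, and Section 7 lists open questions.

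**Notations.** A *quadratic* is a polynomial of degree at most two, and a *form* is a homogeneous polynomial. We identify a symmetric matrix $A$ with $A(u,v)=u^TAv$, and write $A|_V$ for its restriction to a subspace $V$. Restriction lowers the rank by at most $2\operatorname{codim}V$. The symmetric $s\times s$ matrices form the space $\mathbb S^s$. A space of symmetric forms is *$r$-regular* if all its nonzero elements have rank at least $r$. The derivative of $\nabla^2\rho$ at $x$ in direction $w$ is $T_x(w)$. Finally, $\mathrm{poly}_d(r)$ means a quantity bounded by $(r+2)^C$, where $C$ depends only on $d$.

## 2. Quadratic Rank

The *quadratic rank* $\mathrm{qr}(\rho)$ is the least $m$ such that $\rho=F(q_1,\dots,q_m)$, with quadratics $q_j$ and a polynomial $F$ of degree at most $\deg\rho$. Let $\kappa(\rho)$ be the largest dimension of a subspace $E$ such that, for some $x$, the map $w\mapsto T_x(w)|_E$ is onto the symmetric forms on $E$. In this section we bound $\mathrm{qr}$ in terms of $\kappa$.

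**Lemma 1.** *Let $W$ be a space of symmetric forms on $V$.*

*(a) For each $r$ there is a subspace $V'$ of codimension at most $r\dim W$ such that $W|_{V'}$ is $r$-regular.*

*(b) Suppose $W$ is $kN$-regular, with basis $A_1,\dots,A_k$ and $k\ge1$. Then there is an $N$-dimensional subspace $E$ such that, for all independent $v_1,\dots,v_s\in E$, the $ks$ linear forms $A_j(v_i,\cdot)$ on $V$ are independent. At such a tuple, the Gram map*
$$
V^s\to(\mathbb S^s)^k,\qquad (v_i)_i\mapsto\big([A_j(v_i,v_l)]_{i,l}\big)_j,
$$
*is a submersion.*

*Proof.* (a) While some restricted form is nonzero and has rank less than $r$, pass to its kernel. Each step lowers the dimension of the restricted space of forms.

(b) For a nonzero array $(\lambda_{ij})\in\mathbb R^{N\times k}$, the equation $\sum_{i,j}\lambda_{ij}A_j(v_i,\cdot)=0$ defines a subspace of $V^N$ of codimension at least $kN$. Up to scaling, these arrays form a set of dimension $kN-1$. So some $N$-tuple satisfies none of the equations, and we let $E$ be its span. Then $W\otimes E\to V^*$ is injective, which is the first claim. It allows us to prescribe all the numbers $A_j(\dot v_i,v_l)$ by choosing the variations $\dot v_i$, which gives the second. ∎

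**Lemma 2.** *Let $G$ be a polynomial map on $\mathbb R^n$ of degree at most $d$, and let $0=X_0\subset\dots\subset X_j$ be subspaces. If the spaces $\operatorname{span}G(X_i)$ increase strictly, then the Jacobian of $G|_{X_j}$ has rank at least $j$ somewhere. In particular, if the Jacobian of $G$ always has rank at most $r$, then $\dim\operatorname{span}G(\mathbb R^n)\le(r+1)^d$.*

*Proof.* The Zariski closures of the sets $G(X_i)$ are irreducible and increase strictly. So the last has dimension at least $j$, and this dimension is the generic rank of the Jacobian. For the second claim, build such a chain by adding one vector at a time. It stops at a subspace $X$ with $\dim X\le r$ and $\operatorname{span}G(X)=\operatorname{span}G(\mathbb R^n)$. The map $G|_X$ involves at most $(r+1)^d$ monomials. ∎

**Theorem 1.** *Every real polynomial $\rho$ of degree at most $d$ satisfies $\mathrm{qr}(\rho)\le\mathrm{poly}_d(\kappa(\rho))$.*

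*Proof.* Call a polynomial *$r$-tame* if there is a space $W$ of symmetric matrices, with $\dim W\le r$, such that its Hessian at every point differs from an element of $W$ by a matrix of rank at most $r$.

*Step 1: $\rho$ is $\mathrm{poly}_d(\kappa(\rho))$-tame.* Put
$$
k=\kappa(\rho)+1,\qquad \mu=k(k+1)/2,\qquad N=(\mu+1)^d.
$$
Choose points $x_1,x_2,\dots$ successively, writing $X_j=\operatorname{span}(x_1,\dots,x_j)$ and $W_j=\operatorname{span}\nabla^2\rho(X_j)$, so that
$$
\operatorname{rank}(\nabla^2\rho(x_j)-A)>2Nk\mu\qquad\text{for all }A\in W_{j-1}.
$$
Since $\dim W_j\le N$ for $j\le\mu$, it suffices to show that $\mu$ points cannot be chosen.

Suppose they can. By Lemma 1(a), $W_\mu|_V$ is $k\mu$-regular for some $V$ of codimension at most $Nk\mu$. A matrix vanishing on $V$ has rank at most $2Nk\mu$, so the spaces $W_j|_V$ increase strictly. By Lemma 2, at some $x$ there are $\mu$ independent forms $T_x(w)|_V$ in $W_\mu|_V$. By Lemma 1(b), their Gram matrices on $k$-tuples fill an open subset of $(\mathbb S^k)^\mu$. For some $k$-tuple they are therefore a basis of $\mathbb S^k$. This gives $\kappa(\rho)\ge k$, a contradiction.

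*Step 2: an $r$-tame polynomial of degree at most $d$ is a polynomial of degree at most $d$ in $\mathrm{poly}_d(r)$ quadratics.* We use induction on $d$, the case $d\le2$ being trivial. By interpolation, homogeneous components and directional derivatives are combinations of $d+1$ dilates or translates. They are therefore $(d+1)r$-tame. So we may assume that $\rho$ is a form of degree $d\ge3$ and that $r\ge1$.

Choose $V$ of codimension $\mathrm{poly}_d(r)$ such that $W|_V$ is $(dr+r(3r+1))$-regular. Let $A_1,\dots,A_k\in W$ restrict to a basis of $W|_V$; if $k=0$, the sums below are empty. For each $x$ there is a unique $a(x)\in\mathbb R^k$ with
$$
\operatorname{rank}\Big(\nabla^2\rho(x)-\sum_ja_j(x)A_j\Big)\Big|_V\le r. \tag{1}
$$
A divided difference of $\nabla^2\rho$ at $d$ collinear points vanishes. The same divided difference of $\sum_ja_jA_j|_V$ has rank at most $dr$, so it also vanishes. Hence $a$ is a polynomial of degree at most $d-2$ on every line, and thus on $\mathbb R^n$.

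We claim that $\mathrm{qr}(a_j)\le\mathrm{poly}_d(r)$. In $\mathbb S^{3r+1}$, the matrices of rank at most $2r$ have codimension greater than $r\ge k$. So a generic $k$-tuple of matrices has no nontrivial combination of rank at most $2r$. By Lemma 1(b), some $v_1,\dots,v_{3r+1}\in V$ give Gram matrices with this property. By (1), $a(x)$ is then determined by the numbers $\nabla^2\rho(x)(v_i,v_l)$.

By induction, these numbers are polynomials in a common tuple $q$ of $m\le\mathrm{poly}_d(r)$ quadratics. Thus $a_j$ is constant on the fibers of $q$. On a small open set where $q$ has constant rank, $a_j$ is a smooth function of $q$. There its Hessian is within rank $m$ of $\operatorname{span}\{\nabla^2q_i\}$. Interpolation along lines through that open set shows that $a_j$ is $dm$-tame, and the claim follows by induction.

Let $\Pi_V$ denote orthogonal projection onto $V$, and put
$$
G(x)=\Pi_V\Big(\nabla\rho(x)-\sum_ja_j(x)A_jx\Big).
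$$
By (1), its Jacobian has rank at most $r+k+\operatorname{codim}V$. By Lemma 2, the subspace $V'=V\cap G(\mathbb R^n)^\perp$ has codimension $\mathrm{poly}_d(r)$. If $(e_i)$ is an orthonormal basis of $V'^\perp$, Euler's identity gives
$$
d\,\rho(x)=\sum_i(e_i^Tx)\,\partial_{e_i}\rho(x)+\sum_ja_j(x)\,x^T\Pi_{V'}A_jx .
$$
Applying the induction hypothesis to each $\partial_{e_i}\rho$ completes the proof. ∎

## 3. Quartic Local Models

A form of degree $e$ is *round* on a subspace if it is a multiple of $\|x\|^e$ there. For odd $e$ this means that it vanishes. Dol'nikov and Karasev [7] proved that round restrictions exist in high dimension, without an explicit bound. We need a polynomial bound, so we include a proof. It combines successive choices in the style of Birch [3] with Milman's averaging argument, as presented in [7]. It also uses Bárány's theorem [2]: if each of $D+1$ subsets of $\mathbb R^D$ has $0$ in its convex hull, then so does some selection of one point from each.

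**Lemma 3.** *There is $N_d(m,s)\le\mathrm{poly}_d(m+s)$ such that any $m$ forms of degree at most $d$, on a Euclidean space of dimension at least $N_d(m,s)$, are round on a common $s$-dimensional subspace.*

*Proof.* Put $N_0(m,s)=s$. For $d\ge1$ put
$$
s'=N_{d-1}(m,s),\qquad J=ms'^d+1,\qquad N_d(m,s)=Js'+N_{d-1}\big(m(Js'+1)^d,s'\big).
$$
Let $\Phi$ range over the given forms of degree exactly $d$.

We choose orthogonal subspaces $E_1,\dots,E_J$ of dimension $s'$ in turn. Given $Y=E_1+\dots+E_{j-1}$, expand $\Phi(y+x)$ in the coordinates of $y\in Y$. The coefficients of the nonconstant monomials are forms in $x\in Y^\perp$ of degree less than $d$. By induction, they are all round on some $E_j\subset Y^\perp$. Then $\Phi(y+x)-\Phi(y)-\Phi(x)$ is divisible by $\|x\|^2$ on $Y\times E_j$. Hence, for isometries $U_j:\mathbb R^{s'}\to E_j$ and weights $\lambda_j\ge0$,
$$
\Phi\Big(\sum_j\lambda_j^{1/d}U_jt\Big)\equiv\sum_j\lambda_j\Phi(U_jt)\pmod{\|t\|^2}. \tag{2}
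$$
The average of $\Phi(U_jt)$ over all isometries $U_j$ is orthogonally invariant, so it is zero modulo $\|t\|^2$. By Bárány's theorem, some isometries and weights, not all zero, make the right side of (2) zero modulo $\|t\|^2$ for all $\Phi$ at once.

The map $\sum_j\lambda_j^{1/d}U_j$ is a similarity. On its image each $\Phi$ is zero or is the squared norm times a form of lower degree. One more application of the induction hypothesis finishes the proof. ∎

Now let $\rho$ be a regularizer and fix $p\in\mathbb R^n$. Let $\rho_p(x)$ be $\rho(p+x)$ minus its Taylor polynomial of order two. Choose $r_p$ such that $\rho_p(x)\ge\|x\|^2$ for $\|x\|\ge r_p$. A subspace $L$ is *admissible at $p$*, with constant $\sigma>0$, if
$$
\rho_p(u)\ge\sigma\|u\|^4\qquad(u\in L,\ \|u\|\le r_p).
$$
Then $\rho_p|_L$ has no cubic part. Let $Q$ be its quartic part, and define a quadratic map $b:L\to L^\perp$ by $w^Tb(u)=\frac12T_p(w)(u,u)$.

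For $S\succ0$ on $L^\perp$ and a quadratic $h$ on $L$, put
$$
f_\delta(u,w)=\delta^{-4}\rho_p(\delta u+\delta^2w)+w^TS^{-1}w+h(u),\qquad u\in L,\ w\in L^\perp. \tag{3}
$$
For $\delta>0$, the function $\delta^4f_\delta$ is $\rho$ plus a quadratic in the variable $x=p+\delta u+\delta^2w$. Moreover, $f_\delta$ is a polynomial in $(u,w,\delta)$, and
$$
f_0=Q_S(u)+h(u)+\big\|S^{-1/2}\big(w+\tfrac12Sb(u)\big)\big\|^2,\qquad Q_S:=Q-\tfrac14b^TSb. \tag{4}
$$
We use the notation $Q_S$ for singular $S\succeq0$ as well.

**Lemma 4.** *There is $M$, depending only on $\rho$, $p$ and $\sigma$, such that the following holds when $0\prec S\prec I/M$. We have $Q_S\ge\frac\sigma2\|u\|^4$, and for each $h$ there is $C$ with $f_\delta\ge\|u\|^2+\|w\|^2-C$ for all small $\delta\ge0$. In particular, $\min f_\delta\to\min(Q_S+h)$ as $\delta\to0$.*

*Proof.* Choose $K$ with $\|\nabla\rho_p(x)\|\le K\|x\|^2$ and $\|\nabla^2\rho_p(x)\|\le2K$ for $\|x\|\le r_p$. On this ball,
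$$
\rho_p(u+w)\ge\sigma\|u\|^4-K\|u\|^2\|w\|-K\|w\|^2 .
$$
Take $M=K+K^2/(2\sigma)+1$. If $\|\delta u+\delta^2w\|\le r_p$, then $f_\delta-h\ge\frac\sigma2\|u\|^4+\|w\|^2$. Letting $\delta\to0$ gives the first claim. Outside the ball, $f_\delta-h\ge\delta^{-2}\|u\|^2+\|w\|^2$. If $|h(u)|\le\beta(1+\|u\|^2)$, the second claim therefore holds for $\delta^{-2}\ge\beta+1$, with $C=\beta+(\beta+1)^2/(2\sigma)$. ∎

**Lemma 5.** *Let $\rho$ be a regularizer of degree at most $d$ with $\kappa(\rho)\ge N_d(d+1,s+1)$, and let $Z$ be a nonzero polynomial. Then there are a point $p$ with $Z(p)\neq0$ and an $s$-dimensional subspace $L$, admissible at $p$, such that $Q=\alpha\|u\|^4$ with $\alpha>0$, and every quadratic form on $L$ equals $w^Tb$ for some $w\in L^\perp$.*

*Proof.* Choose a point $x_0$ and a subspace $E_0$ of dimension $N_d(d+1,s+1)$ such that $w\mapsto T_{x_0}(w)|_{E_0}$ is onto. This is an open condition, so we may assume $Z(x_0)\ne0$. By Lemma 3, on some $(s+1)$-dimensional $E\subset E_0$ we have $\rho(x_0+t)=\varphi(\|t\|^2)$ for a polynomial $\varphi$. Since $\rho$ is superquadratic, $\varphi''\ge2\sigma>0$ on a half-line $[\tau_0^2,\infty)$.

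Take a unit vector $e\in E$, and put $L=E\cap e^\perp$ and $p=x_0+\tau e$ with $\tau\ge\tau_0\ge0$. Then $\rho(p+u)=\varphi(\tau^2+\|u\|^2)$ on $L$. So $L$ is admissible, $Q$ is round, and $T_p(w)|_L=0$ for $w\in L$. The condition $Z(p)\neq0$ and the surjectivity of $w\mapsto T_p(w)|_L$ both hold at $\tau=0$. They therefore hold for all but finitely many $\tau$. ∎

## 4. Structure of Hidden Convex Regularizers

Call a regularizer $\rho$ *exact* if, for every quadratic $q$ with $\rho+q>0$ everywhere, $\rho+q$ is a sum of squares of polynomials. Say that $\rho$ *has a square basis at $p$* if there is a finite-dimensional space $U$ of analytic functions on a ball around $p$ such that, on this ball, every such $\rho+q$ is a sum of squares of elements of $U$. An exact regularizer has a square basis at every point. The next two lemmas adapt arguments from [8, 9, 19].

**Lemma 6.** *If $\rho$ is hidden convex, there is a nonzero polynomial $Z$ such that $\rho$ has a square basis at every $p$ with $Z(p)\ne0$.*

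*Proof.* Write $\mathcal K(\rho)=\{q_\xi:A(\xi)\succeq0\}$, where $q_\xi$ and $A(\xi)$ are affine in $\xi$. After restricting to the affine hull and removing the common kernel, we may assume strict feasibility. We also append a diagonal entry $1$ to $A$.

For each $x$, the affine function $\xi\mapsto\rho(x)+q_\xi(x)$ is nonnegative on the spectrahedron. By semidefinite duality, there is a square matrix $B$ with
$$
\rho(x)+q_\xi(x)=\langle A(\xi),BB^T\rangle\qquad\text{for all }\xi .
$$
This condition is algebraic in $(x,B)$. So $B$ can be chosen as a semialgebraic function of $x$, which is analytic outside a proper algebraic set [5]. Since $\rho+q_\xi=\|A(\xi)^{1/2}B\|_F^2$ for feasible $\xi$, the entries of $B$ span a suitable $U$. ∎

**Lemma 7.** *Suppose $\rho$ has a square basis at $p$ and $L$ is admissible at $p$. Then $Q_S$ is exact whenever $0\preceq S\prec I/M$.*

*Proof.* First let $S\succ0$. Give $u$ weight one and $w$ weight two. Choose a basis $(e_i)$ of $U$ adapted to the filtration by weighted order of vanishing at $p$. As $\delta\to0$, the functions
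$$
e_i^\delta(u,w)=\delta^{-\operatorname{ord}e_i}\,e_i(p+\delta u+\delta^2w)
$$
converge uniformly on the unit ball to linearly independent polynomials.

Suppose $Q_S+h>0$. By Lemma 4, $f_\delta>0$ for small $\delta$. So $f_\delta=(e^\delta)^TG_\delta e^\delta$ on the unit ball, with $G_\delta\succeq0$. Integrating over the ball shows that $G_\delta$ is bounded, because $\int e^\delta(e^\delta)^T$ has a positive definite limit. Hence $f_0$ is a sum of squares of polynomials. Substituting $w=-\frac12Sb(u)$ in (4) shows the same for $Q_S+h$.

If $S$ is singular, $Q_S$ is still positive definite. So $Q_S+h>0$ implies $Q_{S+\varepsilon I}+h>0$ for small $\varepsilon>0$. It remains to add the sum of squares $\frac\varepsilon4\|b\|^2$. ∎

Exactness fails as soon as a local model can produce a cuspidal curve of global minimizers.

**Lemma 8.** *Suppose $\rho$ has a square basis at $p$, and $L$ is a four-dimensional admissible subspace with $Q=\alpha\|u\|^4$. Then there is no nonzero linear form $\ell$ on $L$ whose products with all linear forms belong to $\{w^Tb:w\in L^\perp\}$.*

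*Proof.* Suppose such an $\ell$ exists. For small linear forms $\ell_2,\ell_3$, write $\ell\ell_i=w_i^Tb$ with $w_i$ small. Apply Lemma 7 with $S=4\alpha(w_2w_2^T+w_3w_3^T)$. After a rotation and a rescaling of the linear forms, we find $\eta\in(0,1)$ such that
$$
\|u\|^4-\eta\,\ell_1^2(\ell_2^2+\ell_3^2) \tag{5}
$$
is exact on $\mathbb R^4$ for all linear forms $\ell_1,\ell_2,\ell_3$ of norm at most $2$.

Exactness passes to the hyperplane $u_4=1$. Indeed, a coercive polynomial that is positive there becomes positive everywhere after adding a large multiple of $(u_4-1)^2$.

Put $\bar v=(1-\eta/4)(\frac12,\frac12,0)$, and parametrize the hyperplane by $u=(v-\bar v,1)$ with $v\in\mathbb R^3$. Take $\ell_i=u_i+\bar v_iu_4$, which equals $v_i$ on the hyperplane. Define
$$
\ell_0=\tfrac12(v_1+v_2),\qquad A=\|v\|^2-2\ell_0,\qquad B=\ell_0-v_1^2 .
$$
Then $\|u\|^2$ differs from $A+\eta\ell_0/2$ by a constant, and $v_1^2(v_2^2+v_3^2)=(\ell_0-B)(A+\ell_0+B)$. So, up to a quadratic, (5) restricts to
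$$
\Phi=A^2+\eta AB+\eta B^2 .
$$
Hence $\Phi$ is exact. It is nonnegative, and its zero set is the curve
$$
\Gamma=\{A=B=0\}=\Big\{\tfrac{1+\cos\theta}2\,(1,\cos\theta,\sin\theta):\ \theta\in\mathbb R\Big\}.
$$
The origin is a non-isolated point of $\Gamma$, and $v_1=\|v\|/\sqrt2$ on $\Gamma$.

Let $\varepsilon\in(0,1]$. On the half-space $v_1\le-\varepsilon$, the function $\Phi$ is at least a positive multiple of $1+\|v\|$. So $\Phi+\lambda(v_1+\varepsilon)>0$ everywhere for small $\lambda>0$. Exactness gives a vector $g_\varepsilon$ of quadratics with $v_1+\varepsilon=\|g_\varepsilon(v)\|^2$ on $\Gamma$.

By finite dimensionality, there is $C$ such that $|g(v)-g(0)|^2\le C\|v\|^2\int_\Gamma g^2$ for all quadratics $g$ and all $v\in\Gamma$. Summing over the components of $g_\varepsilon$ gives
$$
\sqrt{v_1+\varepsilon}-\sqrt\varepsilon\le C'v_1\qquad\text{on }\Gamma,
$$
with $C'$ independent of $\varepsilon$. Thus $\sqrt{v_1}\le C'v_1$ on $\Gamma$, which is false near the origin. ∎

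**Lemma 9.** *Write $z=(z_0,u,w)\in\mathbb R\times\mathbb R^4\times\mathbb R^4$, and let $g(z)=z_0u_1+w^Tu$. For $0<|\theta|<1$, the regularizer $\|z\|^4+\theta g^2$ is not exact.*

*Proof.* It is a regularizer because $|g|\le\|z\|^2$. Take $p=(1,0,0)$ and let $L$ be the $u$-space. Then $\rho_p(u)=\|u\|^4$, and the $w_i$-component of $b$ is $2\theta u_1u_i$. Now apply Lemma 8. ∎

**Theorem 2.** *For every $d$ there is an integer $m(d)$ with the following property. If $\rho$ is a hidden convex regularizer of degree at most $d$ on $\mathbb R^n$, then, after an invertible linear change of variables,*
$$
\rho(x,y)=F(\|x\|^2,y)+q(x,y),\qquad x\in\mathbb R^{n-m},\ y\in\mathbb R^m,\ m\le m(d),
$$
*where $F$ is a polynomial and $q$ is a quadratic.*

*Proof.* Let $Z$ be as in Lemma 6.

*Step 1: reduction to boundedly many quadratic forms.* Lemmas 5 and 8 give $\kappa(\rho)<N_d(d+1,5)$. By Theorem 1, $\rho=F(q,y)$, where $q=(q_1,\dots,q_k)$ consists of quadratic forms with matrices $A_j$, and $y$ consists of $l$ independent linear forms. Both $k$ and $l$ are bounded in terms of $d$.

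While some nontrivial combination of the $A_j$ has rank less than $kN_2(k,10)+2(k+l)$, express it through that many linear forms and eliminate one $q_j$. At the end, $l$ is bounded by some $m(d)$. If $k=0$, coercivity gives $n=l$, and we are done.

Otherwise, the $A_j$ remain independent and span a $kN_2(k,10)$-regular space on every subspace of codimension at most $k+l$. Let $\Psi=(q,y)$. Lemma 1(b), applied on $\ker y$, shows that the Jacobian $D\Psi$ is onto somewhere. Hence it is onto at generic points.

*Step 2: the $k\times(k+l)$ Jacobian $J$ of $\nabla_qF$ has rank at most one everywhere.* Suppose not. Then generic points $x$ satisfy
$$
Z(x)\ne0,\qquad D\Psi(x)\text{ is onto},\qquad\operatorname{rank}J(\Psi(x))\ge2. \tag{6}
$$
Fix such a point $x_0$ and let $V=\ker D\Psi(x_0)$. Apply Lemma 1(b) on $V$ with $N=N_2(k,10)$, and then Lemma 3 inside the resulting subspace. We obtain a ten-dimensional $E\subset V$ and $\omega\in\mathbb R^k$ such that $q(t)=\|t\|^2\omega$ on $E$. So $\rho(x_0+t)$ depends only on $\|t\|^2$ for $t\in E$.

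As in Lemma 5, take a unit vector $e\in E$ and $p=x_0+\tau e$ with $\tau$ large. Then $p$ satisfies (6), and $L_0=E\cap e^\perp$ is admissible at $p$. Put
$$
V'=\{v\in V:\ A_j(e,v)=0\text{ for all }j\},
$$
so that $L_0\subset V'\subset\ker D\Psi(p)$.

For $u\in V'$ we have $\rho(p+u)=F(q(p)+q(u),y(p))$, so $\rho_p|_{V'}$ has no cubic part. Therefore all nine-dimensional subspaces of $V'$ near $L_0$ are admissible with a common constant $\sigma$, and share the constant $M$ of Lemma 4. On each of them, with derivatives evaluated at $p$ and $\Psi(p)$,
$$
Q=\tfrac12q(u)^TF_{qq}\,q(u),\qquad b=D\Psi^TJ^Tq(u).
$$
Thus
$$
Q_{\varepsilon I}=q(u)^T\Lambda\,q(u),\qquad \Lambda=\tfrac12F_{qq}-\tfrac\varepsilon4J\,D\Psi\,D\Psi^TJ^T .
$$
By (6), we can fix $\varepsilon\in(0,1/M)$ with $\operatorname{rank}\Lambda\ge2$. Lemma 4, applied to $L_0$, gives $\omega^T\Lambda\omega>0$. Hence there is $a\in\mathbb R^k$ with $\omega^T\Lambda a=0$ and $a^T\Lambda a\neq0$.

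Let $v_1,\dots,v_9$ be an orthonormal basis of $L_0$. The linear forms $A_j(e,\cdot)$ and $A_j(v_i,\cdot)$ are jointly independent on $V$, so the latter are independent on $V'$. The Gram map on $V'^9$ is therefore a submersion at $(v_i)$. So for small $\eta\neq0$ there is a linear map $\iota:\mathbb R^9\to V'$, close to the isometry onto $L_0$, with
$$
q(\iota z)=\|z\|^2\omega+\eta\,g(z)\,a,
$$
where $g$ is the form in Lemma 9. By Lemma 7,
$$
Q_{\varepsilon I}(\iota z)=(\omega^T\Lambda\omega)\|z\|^4+\eta^2(a^T\Lambda a)\,g(z)^2
$$
is exact. This contradicts Lemma 9.

*Step 3: only one quadratic form matters.* The matrix $F_{qq}$ is not identically zero, since otherwise $\rho$ would be quadratic on $\ker y\ne0$. Near a point $(q^0,y^0)$ with $F_{qq}\neq0$, the constant rank theorem gives $\nabla_qF=\gamma\circ\psi$, where $\gamma$ is an embedded arc and $\psi$ is a scalar function. The matrix $F_{qq}=\gamma'(\psi)\nabla_q\psi^T$ is symmetric and nonzero. So $\nabla_q\psi$ is a nonzero multiple of $\gamma'(\psi)$.

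Each level set of $\psi(\cdot,y^0)$ thus has a constant normal direction, and contains an open piece of a hyperplane. The polynomial map $\nabla_qF(\cdot,y^0)$ is constant on that entire hyperplane. Hyperplanes from different levels are therefore disjoint, hence parallel. So $\gamma'$ has a constant direction $a$ near $\psi(q^0,y^0)$.

It follows that $\nabla_qF$ takes values in a line $a_0+\mathbb Ra$ on an open set, and hence everywhere. Thus
$$
\rho=a_0^Tq+F_0(q_0,y),\qquad q_0=a^Tq,
$$
for a polynomial $F_0$. If $q_0(v)=0$ for some nonzero $v\in\ker y$, then $\rho$ is quadratic on $\mathbb Rv$, which is impossible. So $q_0$ is definite on $\ker y$. Completing the square gives coordinates in which $\pm q_0$ is $\|x\|^2$ plus a form in $y$. ∎

**Remark 1.** The variables $y$ cannot be omitted. By Hilbert's theorem on nonnegative quartics in two variables, $x_1^4+x_2^4$ is hidden convex, although it is not the square of a quadratic form. We do not claim that the condition in Theorem 2 is sufficient for hidden convexity.

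## 5. Local Minimizers and Hardness: General Case

Let $\nu(\rho)$ be the supremum, over all $(H,c)$, of the number of strict local minimizers of (RS). The first inequality below uses the elimination idea of [11].

**Theorem 3.** *Every regularizer $\rho$ of degree at most $d$ on $\mathbb R^n$ satisfies*
$$
\frac{\log_2\nu(\rho)}{\log_2(2dn)}\ \le\ \mathrm{qr}(\rho)\ \le\ \mathrm{poly}_d\big(\log_2\nu(\rho)\big).
$$

*Proof.* Write $\rho=F(q_1,\dots,q_m)$ with $m=\mathrm{qr}(\rho)$ and $\nabla q_j=A_jx+b_j$. A critical point $x$, with $z=q(x)$, satisfies
$$
P(z)x=-c-\sum_j\partial_jF(z)\,b_j,\qquad P(z):=H+\sum_j\partial_jF(z)A_j. \tag{7}
$$
Take finitely many strict local minimizers. By Sard's theorem, after a small change of $c$ there are distinct nondegenerate local minimizers $x_i$ near them. These depend analytically on $(H,c)$.

The change $(H,c)\mapsto(H+\varepsilon I,c-\varepsilon x_i)$ fixes $x_i$ and adds $\varepsilon I$ to $P$. So $\det P(q(x_i))$ is not identically zero as a function of $(H,c)$. After a further small change, all these determinants are nonzero.

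Let $x(z)$ be the rational solution of (7). The points $q(x_i)$ are distinct, and by nondegeneracy they are isolated complex solutions of
$$
\det P(z)^2\,\big(q_j(x(z))-z_j\big)=0,\qquad j=1,\dots,m.
$$
These polynomial equations have degree at most $2dn$. Bézout's theorem gives $\nu(\rho)\le(2dn)^m$.

For the second inequality, Theorem 1 shows that it suffices to prove
$$
\kappa(\rho)\ge N_d(d+1,s+1)\ \Longrightarrow\ \nu(\rho)\ge2^s .
$$
Take $p$ and $L$ from Lemma 5, with orthonormal coordinates on $L$. Then $b(u)=B\,(u_iu_j)_{i\le j}$ for an injective matrix $B$, with pseudoinverse $B^+$. Let $D$ be diagonal, with entry $1$ for $i=j$ and $4$ for $i<j$, and put
$$
S=4\eta\big((B^+)^TDB^++I-BB^+\big)\succ0 .
$$
Choose $\eta\in(0,\alpha/4]$ so that $S\prec I/M$. Then $Q_S=(\alpha-2\eta)\|u\|^4+\eta\sum_iu_i^4$. For a suitable quadratic $h_0$,
$$
Q_S+h_0=(\alpha-2\eta)(\|u\|^2-s)^2+\eta\sum_{i=1}^s(u_i^2-1)^2. \tag{8}
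$$
By (4), $f_0$ has $2^s$ nondegenerate minimizers. By the implicit function theorem, they persist as strict local minimizers of $f_\delta$ for small $\delta>0$. ∎

Given a representation of $\rho$ by $m$ quadratics, one can compare the optimal value of (RS) with a threshold in $(dn)^{O(m)}$ arithmetic operations [11, Corollary 1.6]. The next theorem covers the opposite regime. It applies to all algorithms, not only to semidefinite programs.

**Theorem 4.** *Fix an even $d\ge4$ and $\varepsilon>0$. For each $n$, let $\rho_n$ be a polynomial of degree $d$ on $\mathbb R^n$, with rational coefficients of bit size $n^{O(1)}$, such that*
$$
\rho_n(x)\ge2^{-n^{O(1)}}\|x\|^d-2^{n^{O(1)}}. \tag{9}
$$
*Suppose that $\nu(\rho_n)\ge2^{n^\varepsilon}$ for all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no algorithm computes the optimal value of (RS) with regularizer $\rho_n$ to within $2^{-k}$ in time polynomial in $n$, $k$ and the bit size of $(H,c)$.*

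*Proof.* We reduce from PARTITION: given $a\in\mathbb Z^s$ with $|a_i|\le2^s$, decide whether $a^T\xi=0$ for some $\xi\in\{\pm1\}^s$. By Theorems 1 and 3, some $n$ with $s\le n\le s^{O(1)}$ has $\kappa(\rho_n)\ge N_d(d+1,s+1)$. Call a quantity *moderate* if its size is at most $2^{n^{O(1)}}$. We first check that (8) can be constructed with moderate data.

The surjectivity required in Lemma 5 is witnessed by a minor. This minor is a nonzero polynomial, of degree $n^{O(1)}$, in $x_0$ and a basis of $E_0$. So these vectors can be chosen with integer entries of size $n^{O(1)}$. By Cramer's rule, $w\mapsto T_{x_0}(w)|_{E_0}$ has a moderate right inverse. The same then holds with $E_0$ replaced by $L$.

The coefficients of $\varphi$ are moderate. By (9), so is the reciprocal of its leading coefficient. Hence $\tau_0$ and $1/\sigma$ can be taken moderate.

Let $R_\tau$ be the matrix of $w\mapsto T_{x_0+\tau e}(w)|_L$ in orthonormal bases. The polynomial $\det(R_\tau R_\tau^T)$ has degree $\Delta\le n^{O(1)}$ in $\tau$, and its value at $0$ has a moderate reciprocal. By Lagrange interpolation, the same is true at one of $\tau_0,\tau_0+1,\dots,\tau_0+\Delta$. Choose this $\tau$. Then $\|B^+\|$ is moderate. The formulas above now give moderate values of $r_p$, $K$, $M$, $\alpha$, $1/\eta$ and $\|S^{-1}\|$.

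Take $h=h_0+(a^Tu)^2$ in (3). If $a$ has a partition, then $\min(Q_S+h)=0$. Otherwise, given $u$, let $\xi$ be a nearest sign vector. Then
$$
Q_S+h\ge(a^Tu)^2+\eta\|u-\xi\|^2,\qquad 1\le|a^Tu|+\|a\|\,\|u-\xi\|.
$$
The Cauchy–Schwarz inequality gives $\min(Q_S+h)\ge\gamma:=(1+s4^s/\eta)^{-1}$.

By the explicit bounds in the proof of Lemma 4, the minimizers of $f_\delta$ and $f_0$ lie in a ball of moderate radius. On this ball, $|f_\delta-f_0|$ is at most a moderate multiple of $\delta$. So one $\delta$, independent of $a$ and with $1/\delta$ moderate, gives $|\min f_\delta-\min f_0|\le\gamma/8$.

Write $\delta^4f_\delta=\rho_n+q_a$. The coefficients of $q_a$ are quadratic polynomials in $a$, whose own coefficients are moderate real numbers depending only on $s$. By (9), all minimizers stay in a moderate ball when these numbers are rounded. So rounding them to $n^{O(1)}$ bits changes the optimal value by at most $\delta^4\gamma/8$. Use the rounded numbers and a rational threshold near $\delta^4\gamma/2$ as advice. The supposed algorithm then puts PARTITION in $\mathrm{P/poly}$. ∎

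## 6. Local Optimality: Hidden Convex Case

We use two known facts. First, a quadratic $\pi$ is nonnegative on $\{x:x^TAx=t\}$, where $A\succ0$ and $t>0$, if and only if $\pi+\mu(x^TAx-t)$ is nonnegative everywhere for some $\mu\in\mathbb R$ [15]. Second, first-order sentences over the reals in a fixed number of variables can be decided in time polynomial in their length, degrees and bit sizes [18].

**Theorem 5.** *Fix $d$, and consider (RS) with a hidden convex regularizer of degree at most $d$.*

*(i) There are at most $(2dn)^{m(d)+1}$ strict local minimizers.*

*(ii) Given rational $\rho$, $H$, $c$ and a rational point, one can decide in polynomial time whether the point is a local minimizer. No convex reformulation is needed as input.*

*Proof.* Part (i) follows from Theorems 2 and 3.

For (ii), move the terms of $\rho$ of degree at most two into the quadratic part of the objective. If $n\le2m(d)+1$, apply [18] directly. Otherwise, by Theorem 2, there is a splitting $\mathbb R^n=X\oplus Y$, with a Euclidean norm on $X$, in which $\rho=F(\|x\|^2,y)$. Choose one with $k=\dim X$ maximal. Then $\dim Y\le m(d)$ and $k\ge\dim Y+2$.

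*Step 1: computing the splitting.* The linear symmetries of $\rho$ form a compact group containing $O(X)$. Its Lie algebra is
$$
\mathfrak g=\{G:\ \nabla\rho(z)^TGz\equiv0\},
$$
and linear algebra gives a rational basis $(G_i)$ of it. For an inner product invariant under the group, $X\perp Y$ and
$$
\mathfrak{so}(X)\subset\mathfrak g\subset\mathfrak{so}(X)\oplus(X\otimes Y)\oplus\mathfrak{so}(Y).
$$
Suppose an element of $\mathfrak g$ has a nonzero component in $X\otimes Y$. Conjugation by $-I_X$ isolates that component. Conjugation by a reflection of $X$ then isolates a term $x\otimes y\neq0$. So $\mathfrak g$ contains $X\otimes y$, and hence $\mathfrak{so}(X\oplus\mathbb Ry)$. This contradicts the maximality of $k$. Therefore $\mathfrak g=\mathfrak{so}(X)\oplus\mathfrak h$ with $\mathfrak h\subset\mathfrak{so}(Y)$.

Let $(g^{ij})$ be the inverse of the matrix $(-\operatorname{tr}G_iG_j)$. The rational Casimir matrix $\Omega=-\sum_{i,j}g^{ij}G_iG_j$ does not depend on the basis. In an orthonormal basis of $\mathfrak g$, one sees that it acts on $X$ as $(k-1)/2$, and preserves $Y$ with eigenvalues at most $(\dim Y-1)/2$. So $(k-1)/2$ is its largest eigenvalue, and $X$ and $Y$ are the kernel and range of $\Omega-\frac{k-1}2I$.

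Up to scale, there is only one $\mathfrak g$-invariant quadratic form on $X$. Solving linear equations therefore gives a rational $A\succ0$, and then a rational polynomial $F$, with $\rho=F(x^TAx,y)$. All this takes polynomial time.

*Step 2: the test.* Let $(x_*,y_*)$ be the given point. If $x_*\ne0$, split off the line $\mathbb Rx_*$ orthogonally with respect to $A$, and add its coordinate to $y$. We may thus assume $x_*=0$, $\dim x\ge1$ and $\dim y\le m(d)+1$.

Write the objective as $F(x^TAx,y)+q(x,y)$, and let $f_*$ be its value at $(0,y_*)$. By [15] and continuity at $x=0$, this point is a local minimizer if and only if the following holds for some $\varepsilon>0$. For all $t\in(0,\varepsilon)$ and all $y$ with $\|y-y_*\|^2<\varepsilon$, there is $\mu$ such that
$$
q(x,y)+F(t,y)-f_*+\mu(x^TAx-t)\ge0\qquad\text{for all }x. \tag{10}
$$
The left side of (10) is a quadratic in $x$. Let $P(t,y,\mu)$ be its matrix as a form in $(1,x)$. Then (10) holds exactly when all coefficients of $\det(\lambda I+P)$, as a polynomial in $\lambda$, are nonnegative.

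These coefficients are polynomials of degree at most $d(n+1)$ in at most $m(d)+3$ variables, and they can be computed by interpolation. Local optimality is thus a first-order sentence in a fixed number of variables, and [18] decides it in polynomial time. ∎

## 7. Conclusion

For polynomial regularizers of bounded degree, semidefinite hidden convexity forces the structure familiar from (TRS) and from [20]. All but boundedly many variables enter the non-quadratic part through one Euclidean norm, and so local optimality can be checked in polynomial time. In the other direction, under the assumptions of Theorem 4, exponentially many strict local minimizers rule out polynomial-time global optimization unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. We have not addressed the general joint problem of [20], whose convex part may have arbitrarily many variables and constraints.

Three questions remain. Our bound $m(d)$ is very large; can it be replaced by an absolute constant? Exactly which polynomials $F(\|x\|^2,y)$ are hidden convex? Can the advice in Theorem 4 be removed for uniformly constructed families, so that $\mathrm P\ne\mathrm{NP}$ suffices?
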